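\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Rate Analysis for Potential-Based Unmanned Aircraft Traffic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The traffic protocol of Zhou, Sun, Hwang and Sun for small unmanned aircraft systems (sUAS) rests on an $O(1/t)$ estimate for a damped gradient system. We prove this estimate by differentiating the potential twice along a trajectory and integrating once. The proof covers every nonnegative potential with Lipschitz gradient and every positive scalar damping, and it gives sharp integral bounds that are stronger than the estimate. Our constant is the one reached in the original proof; the printed statement contains a misprint that makes it false. We also revisit the companion theorem on the protocol, for Lipschitz forces. Its safety assertions hold, but its claim of almost-everywhere convergence fails as stated. We prove that claim for links of bounded cross-section and $C^2$ subanalytic potentials with a coercive wall term.
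\end{abstract}

\section{Introduction}

Dense sUAS traffic is difficult to manage one flight plan at a time. Zhou, Sun, Hwang and Sun~\cite{zhou} proposed that all vehicles in a traffic link follow one artificial potential field (APF) protocol, modeled on the flocking algorithm of Olfati-Saber~\cite{olfati}. Safety then follows from a bound on the energy. Since each arrival adds energy, the capacity of the link depends on how quickly energy is dissipated. The convergence rate theorem~\cite[Theorem~2]{zhou} addresses this question. Its authors single it out as the hardest step of their analysis, and it is the main subject of this paper.

The proof in~\cite{zhou} builds a Lyapunov function from three terms, tunes three constants, and completes a square involving the Hessian. It belongs to a line of work that adds to the energy a small multiple of the product of gradient and velocity. This device is due to Haraux and Jendoubi~\cite{haraux} and was developed by B\'egout, Bolte and Jendoubi~\cite{begout}. The closest rate analyses are those of Polyak and Shcherbakov~\cite{polyak} and of Apidopoulos, Ginatta and Villa~\cite{apid}, who use such functions to obtain exponential decay under the Polyak--{\L}ojasiewicz condition. Okamura, Marumo and Takeda~\cite{okamura} work with the energy alone, but they require a Lipschitz Hessian and estimate the gradient at an averaged point.

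Our ingredients are classical as well. The product of gradient and velocity is the time derivative of the potential, as is also used in~\cite{apid}, and a scalar second-order inequality of the kind we integrate appears, for the distance to a minimizer, in the convex analysis of Alvarez~\cite{alvarez}. The simplification is that no modified energy has to be built, tuned or shown to be positive. The only term of unknown sign is the derivative of a nonnegative function, and such a derivative cannot stay below a negative constant.

This paper makes three contributions: 1) a short and self-contained proof of the rate theorem, with its misprints corrected, for nonnegative potentials with Lipschitz gradient and without the original restriction on the damping; 2) an explicit decay constant for the Hamiltonian along trajectories that satisfy a Polyak--{\L}ojasiewicz inequality; and 3) a counterexample to part (ii) of the protocol theorem~\cite[Theorem~1]{zhou}, with a proof of that part under additional regularity (Assumption~\ref{tame}). The first contribution does not depend on the other two.

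Section~\ref{elements} recalls the link model. Section~\ref{analysis} proves the rate and then treats the protocol. Section~\ref{examples} justifies our corrections by examples, and Section~\ref{conclusion} concludes.

\section{Elements in a Traffic Link}\label{elements}

As in~\cite{zhou}, finitely many sUAS move as double integrators in an infinitely long link with reference velocity $\hat v\neq0$, which we take along the $x$-axis. The walls have unit outer normals $A_n$, written as rows, with $A_n\hat v=0$. Some point is assumed to have clearance at least $\hat d_b$ from every wall. We use a frame whose origin starts at this point and moves with velocity $\hat v$. Vehicle $i$ then has position $q_i=(x_i,y_i,z_i)$, velocity error $v_i=\dot q_i$, and clearances $d_{in}=b_n-A_nq_i$, where $b_n\ge\hat d_b$.

Write $q_{ij}=q_i-q_j$ and $\|z\|_\sigma=(\sqrt{1+\varepsilon\|z\|^2}-1)/\varepsilon$. The collective potential and the protocol are
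\begin{equation}\label{protocol}
\Psi(q)=\sum_{i<j}\psi(\|q_{ij}\|_\sigma)+\sum_{i,n}\psi_b(d_{in}),
\qquad \ddot q_i=-\nabla_{q_i}\Psi-K_i\dot q_i ,
\end{equation}
with $K_i>0$. The function $\psi$ vanishes on $[\hat d,\infty)$ and has negative derivative $\phi$ on $[0,\hat d)$. Likewise, $\psi_b$ vanishes on $[\hat d_b,\infty)$ and has negative derivative $\phi_b$ on $(-\infty,\hat d_b)$. The operating limits satisfy $\|d_{\min}\|_\sigma<\hat d$, $d_{b,\min}<\hat d_b$ and $\underline v\le\|\hat v\|\le\overline v$.

Two vehicles interact only at distances below $R=(2\hat d+\varepsilon\hat d^2)^{1/2}$. Thus $\Psi=0$ means that all $\|q_{ij}\|\ge R$ and all $d_{in}\ge\hat d_b$. The inequality $R\ge\hat d$, which is taken for granted in~\cite{zhou}, holds when $(1-\varepsilon)\hat d\le2$.

\section{Problem Formulation and Convergence Analysis}\label{analysis}

\subsection{Problem Formulation}

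The rate theorem concerns the system
\begin{equation}\label{ode}
\ddot q+K\dot q+\nabla\Psi(q)=0
\end{equation}
on a Euclidean space, with a scalar $K>0$ and a general potential $\Psi$.

\begin{assumption}\label{smooth}
$\Psi\ge0$, and $\nabla\Psi$ is Lipschitz with constant $L>0$.
\end{assumption}

Solutions then exist for all time. Nonnegativity is also used in~\cite{zhou}, where it is assumed in addition that $\nabla\Psi$ is differentiable and that $K>1/\sqrt{4L}$. We need neither of these two conditions. Along a solution we write
\[
v=\dot q,\qquad f=\Psi(q),\qquad g=\nabla\Psi(q),\qquad H=f+\tfrac12\|v\|^2 ,
\]
and a subscript $0$ denotes the value at time $0$. The constants of~\cite{zhou} are
\[
\alpha=\frac{K}{2L},\qquad p=\frac{2KL-K^2}{4L^2}=\alpha-\alpha^2,\qquad r=\frac K4 .
\]

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{rate}
Under Assumption~\ref{smooth}, every solution of \eqref{ode} satisfies
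\begin{align}
K\int_0^\infty\|v\|^2&\le H_0,\label{vbound}\\
\int_0^\infty\|g\|^2&\le \frac LK H_0+Kf_0+g_0^Tv_0.\label{gbound}
\end{align}
Consequently, for every $t>0$,
\begin{equation}\label{target}
\inf_{(0,t)}\big(p\|g\|^2+r\|v\|^2\big)\le
\frac1t\Big(\frac12\|\alpha g_0+v_0\|^2+(1+\alpha K)f_0\Big).
\end{equation}
\end{theorem}

\begin{proof}
Since $\dot H=-K\|v\|^2$ and $H\ge0$, we have \eqref{vbound}. The function $g$ is locally Lipschitz in time, with $\|\dot g\|\le L\|v\|$ almost everywhere. Differentiating $\dot f=g^Tv$ and using \eqref{ode} gives
\begin{equation}\label{key}
\ddot f+K\dot f+\|g\|^2=\dot g^Tv\le L\|v\|^2 .
\end{equation}
Integrate, and use \eqref{vbound} and $f(t)\ge0$:
\[
\dot f(t)+\int_0^t\|g\|^2\le\frac LKH_0+Kf_0+g_0^Tv_0 .
\]
As $f$ is bounded below, $\limsup_{t\to\infty}\dot f(t)\ge0$, and \eqref{gbound} follows. Adding half of \eqref{vbound} to $\alpha$ times \eqref{gbound} yields
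\begin{equation}\label{sum}
\int_0^\infty\Big(\alpha\|g\|^2+\frac K2\|v\|^2\Big)\le\frac12\|v_0\|^2+\alpha g_0^Tv_0+(1+\alpha K)f_0 .
\end{equation}
This implies \eqref{target}, because $p\le\alpha$, $r\le K/2$, and an infimum is at most an average.
\end{proof}

\begin{remark}
Inequality \eqref{target} is~\cite[Theorem~2]{zhou} in the form reached at the end of its proof, equation (34) there. The printed statement has $\dot q^Tq$ in place of $\dot q^T\dot q$, and $\alpha+K$ in place of $1+\alpha K$. The coefficient $\alpha+K$ follows from \eqref{target} when $(K-1)(1-\alpha)\ge0$, but it is wrong in general (Section~\ref{ex1}).
\end{remark}

\begin{remark}
The bounds \eqref{vbound}, \eqref{gbound} and \eqref{sum} are sharp. For $\Psi=\frac L2\|q\|^2$ there is equality in \eqref{key} and all solutions tend to zero, so all three are equalities for every $K>0$ and every initial state.
\end{remark}

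\begin{remark}\label{matrix}
Unequal damping changes only the constants. Let $K$ be a diagonal matrix with entries in $[K_-,K_+]$, where $K_->0$. The term $K\dot f$ in \eqref{key} becomes $g^TKv\ge-\frac12\|g\|^2-\frac12K_+^2\|v\|^2$, so
\begin{equation}\label{keymatrix}
\dot H=-v^TKv\le-K_-\|v\|^2,\qquad
\ddot f+\tfrac12\|g\|^2\le\big(L+\tfrac12K_+^2\big)\|v\|^2 .
\end{equation}
The same integration shows that $v$ and $g$ are square integrable.
\end{remark}

The entry rules of~\cite{zhou} need a rate for the Hamiltonian itself. The next statement makes the constant in~\cite[Proposition~1]{zhou} explicit.

\begin{proposition}\label{decay}
Let Assumption~\ref{smooth} hold, and suppose that $\|g\|^2\ge\underline\alpha f$ along a solution of \eqref{ode}, with $\underline\alpha>0$. Then
\[
H(t)\le\frac\lambda tH_0\quad(t>0),\qquad
\lambda=\frac1{2K}+\frac1{\underline\alpha}\Big(\frac LK+K+\sqrt L\Big).
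\]
\end{proposition}

\begin{proof}
From $0\le\Psi(q-g/L)\le f-\|g\|^2/(2L)$ we get $g^Tv\le\sqrt{2Lf}\,\|v\|\le\sqrt L\,H$. Since $H$ is nonincreasing, \eqref{vbound} and \eqref{gbound} give
\[
tH(t)\le\int_0^\infty H\le\int_0^\infty\Big(\frac12\|v\|^2+\frac{\|g\|^2}{\underline\alpha}\Big)\le\lambda H_0.\qedhere
\]
\end{proof}

\subsection{Control Protocol Analysis}

We now return to \eqref{protocol} and to~\cite[Theorem~1]{zhou}. The first assumption below makes $\nabla\Psi$ Lipschitz. The second is our addition, and it is used only for the last sentence of part (ii). It cannot simply be dropped (Section~\ref{ex2}).

\begin{assumption}\label{lip}
The derivatives $\phi$ and $\phi_b$ are Lipschitz.
\end{assumption}

\begin{assumption}\label{tame}
The link has bounded cross-section, $\psi_b(d)\to\infty$ as $d\to-\infty$, and $\psi,\psi_b$ are $C^2$ and subanalytic (for instance, $C^2$ and piecewise polynomial).
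\end{assumption}

For that sentence we also use two known results.
\begin{itemize}
\item[(A)] \cite[Theorem~3.1]{bolte}: If $F$ is $C^1$ and subanalytic, then near each critical point $a$ one has $|F-F(a)|^\theta\le C\|\nabla F\|$ for some $C$ and some $\theta\in[\frac12,1)$.
\item[(B)] \cite[Theorem~2]{lee}: Let a $C^1$ map of a Euclidean space into itself have everywhere invertible differential. The points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than $1$ form a null set.
\end{itemize}

\begin{theorem}\label{link}
Consider a fixed group of sUAS governed by \eqref{protocol}, under Assumption~\ref{lip}.\\
(i) $\dot H\le0$.\\
(ii) Every solution satisfies $v\to0$ and $g\to0$. If Assumption~\ref{tame} also holds, then $q(t)$ converges to an equilibrium, and for Lebesgue almost every initial state this equilibrium has $\Psi=0$.\\
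(iii) If $H_0\le\psi(\|d_{\min}\|_\sigma)$, then $\|q_{ij}\|\ge d_{\min}$ for all $i\neq j$ and $t\ge0$.\\
(iv) If $H_0\le\frac12\min\{\overline v-\|\hat v\|,\|\hat v\|-\underline v\}^2$, then all speeds $\|\hat v+v_i\|$ stay in $[\underline v,\overline v]$.\\
(v) If $H_0\le\psi_b(d_{b,\min})$, then $d_{in}>d_{b,\min}$ for all $i,n$ and $t>0$.
\end{theorem}

In (v) we read $\psi_b$ where~\cite{zhou} prints $\phi_b$.

\begin{proof}
(i), (iii)--(v). Part (i) is in \eqref{keymatrix}. As in~\cite{olfati,zhou}, it bounds each nonnegative summand of $H$ by $H_0$. This gives (iii), (iv) and the weak inequality in (v). If $d_{in}(t)=d_{b,\min}$ for some $t>0$, then $H$ is constant on $[0,t]$, so the group is at equilibrium. But this wall term is then the only nonzero term of $\Psi$, and its force is nonzero, a contradiction.

(ii) By Remark~\ref{matrix}, $g$ and $v$ are square integrable. Since $v$ is bounded, $g$ is uniformly continuous, so $g\to0$. Then $\dot v$ is bounded, so $v\to0$. Hence $f$ and $H$ have a common limit $H_\infty$. From now on let Assumption~\ref{tame} hold.

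\emph{Convergence.} We use the {\L}ojasiewicz method, as in~\cite{haraux}. The energy bounds all $y_i$ and $z_i$. Shorten to $R$ every longer gap between consecutive axial coordinates, and translate the group along the axis. This changes neither $\Psi$ nor $\nabla\Psi$, and it moves $q(t)$ into a fixed compact set. The accumulation points of the moved configurations form a compact set of critical points with value $H_\infty$. By (A) and a finite covering, $|f-H_\infty|^\theta\le C\|g\|$ for large $t$, with some $\theta\in[\frac12,1)$.

Put $h=\|v\|^2+\|g\|^2$ and $I(t)=\int_t^\infty h$, and let $C$ change from line to line. Integrating \eqref{keymatrix} over $[t,\infty)$ gives $I\le C(|f-H_\infty|+h)$. Thus $I^\theta\le C\sqrt h$ for large $t$. Either $I$ reaches $0$ and the group is at rest, or
\[
\|v\|\le\sqrt h\le ChI^{-\theta}=-C\dot I\,I^{-\theta},
\]
which is integrable because $\theta<1$. So $q(t)$ converges to a critical point.

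\emph{Instability of undesired equilibria.} Let $\omega_{ij}=-\phi(\|q_{ij}\|_\sigma)/\sqrt{1+\varepsilon\|q_{ij}\|^2}\ge0$, so that $\partial_{x_i}\Psi=-\sum_{j\ne i}\omega_{ij}(x_i-x_j)$. Consider a critical point with $\Psi>0$. Some $\omega_{ij}$ is positive there, since otherwise
\[
0=q^T\nabla\Psi=\sum_{i,n}|\phi_b(d_{in})|\,(b_n-d_{in})
\]
and $b_n\ge\hat d_b$ would force the wall terms to vanish too. Moreover,
\[
0=\sum_ix_i\,\partial_{x_i}\Psi=-\sum_{i<j}\omega_{ij}(x_i-x_j)^2 .
\]
So for each pair, either $x_i=x_j$, or the nonnegative $C^1$ function $\omega_{ij}$ vanishes and has zero gradient. Therefore $\partial_{x_i}^2\Psi=-\sum_{j\neq i}\omega_{ij}$, which is negative for some $i$.

With $K$ the diagonal damping matrix, the least eigenvalue of $s^2\mathrm{Id}+sK+\nabla^2\Psi$ is thus negative at $s=0$ and positive for large $s$. It vanishes at some $s>0$, which is an eigenvalue of the linearized system. Applying (B) to the time-one map finishes the proof.
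\end{proof}

\section{Examples}\label{examples}

\subsection{The Printed Rate and Its Proof}\label{ex1}

Take $K=10^{-2}$, $L=5000$, $s=10^{-4}$ and $\Psi(q)=\frac12s(K-s)(q-2)^2$ on $\mathbb R$. The hypotheses of~\cite[Theorem~2]{zhou} hold, and $p>0$. (To make $L$ the least Lipschitz constant, increase the curvature smoothly outside $[0,3]$.) The solution $q(\tau)=2-e^{-s\tau}$ satisfies $\dot qq\ge\dot q^2$. With either $\dot qq$ or $\dot q^2$ on the left side, the printed bound at $t=1/(2s)$ would give
\[
4\cdot10^{-8}<\frac{Ks}{8e}\le\frac12(\alpha g_0+v_0)^2+(\alpha+K)f_0<10^{-8},
\]
which is false.

The Lyapunov function of~\cite{zhou} is
\[
V=\tfrac12\|\alpha g+v\|^2+(1+\alpha K)f+\int_0^t\big(p\|g\|^2+r\|v\|^2\big).
\]
For $\Psi=\frac L2q^2$, at a state with $v=\alpha g\neq0$, one finds $\dot V=(K/4-1)v^2$. The monotonicity used in the original proof therefore fails for $K>4$, a range that Theorem~\ref{rate} covers.

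\subsection{An Open Set of Jammed Trajectories}\label{ex2}

\begin{proposition}
There is a link with three sUAS, satisfying Assumption~\ref{lip}, in which $\|q_{12}(t)\|$ tends to a limit below $\hat d$ for a nonempty open set of initial states.
\end{proposition}

\begin{proof}
Take $K_i=1$, $\varepsilon=1$ and $\hat d=\sqrt{11}-1>2$, so that $R^2=10$. Use four walls with $A_n=(0,\pm\frac12,\pm\frac{\sqrt3}2)$ and $b_n=\hat d_b=2$, and let $\psi_b(d)=2(\hat d_b-d)_+^2$. The wall energy of vehicle $i$ is then $y_i^2+3z_i^2$. Define $\psi$ by $\psi(\|z\|_\sigma)=U(\|z\|^2)$, where $U$ is smooth with $U'<0$ on $[0,10)$ and, for a small $\delta>0$,
\[
U(\rho)=
\begin{cases}
U(4)-\frac12(\rho-4)+\delta(\rho-4)^2&\text{near }4,\\
\frac12(10-\rho)_+^2&\text{for }\rho\ge9 .
\end{cases}
\]
Let $q^*$ be the configuration $(0,1,0)$, $(0,-1,0)$, $(3,0,0)$, and put $s_i=10-\|q_{i3}\|^2$ for $i=1,2$. Near $q^*$, let $\tilde\Psi$ be the polynomial obtained from $\Psi$ by replacing $(s_i)_+^2$ with $s_i^2$. The two potentials agree where $s_1,s_2>0$. The mean axial coordinate decouples, so we factor it out.

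Denote the displacements from $q^*$ by $(X_i,Y_i,Z_i)$, and set
\[
X_-=X_1-X_2,\quad W=2X_3-X_1-X_2,\quad Y_\pm=Y_1\pm Y_2,\quad \ell=3X_-+2Y_3-Y_+ .
\]
To first order, $s_{1,2}=-(3W+Y_-)\pm\ell$. The polynomial $\tilde\Psi$ has no linear part at $q^*$, and its quadratic part is
\begin{multline*}
\big[(3W+Y_-)^2+16\delta Y_-^2\big]+\big[\ell^2+Y_3^2+\tfrac12Y_+^2-\tfrac12X_-^2\big]\\
+\Big[3\sum_iZ_i^2-\tfrac12(Z_1-Z_2)^2\Big].
\end{multline*}
The three brackets act on mutually orthogonal subspaces, and each is positive definite there. For the second one, this follows from the Cauchy--Schwarz bound $9X_-^2\le7(\ell^2+Y_3^2+\frac12Y_+^2)$.

As $\delta\to0$, exactly one Hessian eigenvalue $\mu$ tends to $0$. Fix $\delta$ so small that $\mu$ is the simple least eigenvalue and $\mu<\frac14$. Its eigenvector $\xi$ lies in the $(W,Y_-)$-plane. The $W$-row of the eigenvalue equation makes $3W+Y_-$ a positive multiple of $W$ on $\xi$, so $3W+Y_-\ne0$ there. Choose the sign of $\xi$ so that both $s_i$ increase along it.

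The linearization of \eqref{ode} with potential $\tilde\Psi$ has the simple eigenvalue $-\kappa=(-1+\sqrt{1-4\mu})/2$, with eigenvector $(\xi,-\kappa\xi)$. All other eigenvalues have real part below $-\kappa'$, for some $\kappa'>\kappa$. Let $\zeta$ be the coordinate along this eigenvector and $\eta$ the component in the complementary invariant subspace. In a suitable Euclidean norm, for $\|\eta\|\le\zeta$ and small $\zeta$,
\[
\dot\zeta=-\kappa\zeta+O(\zeta^2),\qquad \frac{d}{dt}\|\eta\|\le-\kappa'\|\eta\|+O(\zeta^2).
\]
Fix a small $\gamma>0$ and then a sufficiently small $\zeta_*>0$. The open set $\{\|\eta\|<\gamma\zeta,\ \zeta<\zeta_*\}$ is forward invariant, $\zeta\to0$ on it, and $s_1,s_2>0$ throughout it. Its trajectories therefore also solve \eqref{protocol}, and they satisfy $\|q_{12}\|\to2<\hat d$.
\end{proof}

This example meets every requirement of Assumption~\ref{tame} except $C^2$ smoothness, provided $U$ is chosen piecewise analytic. The second derivatives of its potentials jump at the thresholds, as do those of the potentials simulated in~\cite{zhou}. We do not decide whether almost-everywhere convergence holds for those particular potentials.

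\section{Conclusion}\label{conclusion}

For a nonnegative potential with Lipschitz gradient, the corrected rate theorem of~\cite{zhou} follows from the energy identity and one integration of \eqref{key}. The argument applies to every positive scalar damping and yields sharp integral bounds. Under a Polyak--{\L}ojasiewicz inequality it also supplies an explicit constant for the entry rules of a link. The safety guarantees of the protocol hold for Lipschitz forces. Almost-everywhere convergence to the desired spacing can fail in that generality, and it holds under Assumption~\ref{tame}.

\begin{thebibliography}{10}

\bibitem{zhou}
J.~Zhou, D.~Sun, I.~Hwang, and D.~Sun.
Control protocol design and analysis for unmanned aircraft system traffic management.
arXiv:2011.05274, 2020.

\bibitem{olfati}
R.~Olfati-Saber.
Flocking for multi-agent dynamic systems: Algorithms and theory.
{\em IEEE Transactions on Automatic Control}, 51(3):401--420, 2006.

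\bibitem{haraux}
A.~Haraux and M.~A. Jendoubi.
Convergence of solutions of second-order gradient-like systems with analytic nonlinearities.
{\em Journal of Differential Equations}, 144(2):313--320, 1998.

\bibitem{begout}
P.~B\'egout, J.~Bolte, and M.~A. Jendoubi.
On damped second-order gradient systems.
{\em Journal of Differential Equations}, 259(7):3115--3143, 2015.

\bibitem{polyak}
B.~Polyak and P.~Shcherbakov.
Lyapunov functions: An optimization theory perspective.
{\em IFAC-PapersOnLine}, 50(1):7456--7461, 2017.

\bibitem{apid}
V.~Apidopoulos, N.~Ginatta, and S.~Villa.
Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak--{\L}ojasiewicz condition.
{\em Journal of Global Optimization}, 2022. arXiv:2107.10123.

\bibitem{okamura}
K.~Okamura, N.~Marumo, and A.~Takeda.
Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions.
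arXiv:2406.06100, 2024.

\bibitem{alvarez}
F.~Alvarez.
On the minimizing property of a second order dissipative system in Hilbert spaces.
{\em SIAM Journal on Control and Optimization}, 38(4):1102--1119, 2000.

\bibitem{bolte}
J.~Bolte, A.~Daniilidis, and A.~Lewis.
The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.
{\em SIAM Journal on Optimization}, 17(4):1205--1223, 2007.

\bibitem{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
First-order methods almost always avoid saddle points.
arXiv:1710.07406, 2017.

\end{thebibliography}
\end{document}
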